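# A Short Proof That Stability Implies a Linear Rate for a (1+1)-ES with Augmented Lagrangian Constraint Handling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit a theorem of Atamna, Auger, and Hansen on a (1+1)-ES that handles one active linear constraint with an augmented Lagrangian. The theorem assumes that the centered augmented Lagrangian is positive homogeneous of degree 2, and that a normalized Markov chain is positive Harris-recurrent with two finite logarithmic moments. It concludes that the distance to the optimum, the distance to the Lagrange multiplier, and the step-size almost surely share one exponential rate, given by an expectation under the invariant measure. We give a short proof that obtains the three limits together from a running maximum. It needs only dominated convergence and the strong Markov property, and invokes no law of large numbers or martingale theorem. A further estimate shows that the two moment assumptions can be dropped. As in the original theorem, recurrence is assumed and the sign of the rate is not determined.

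**Keywords:** Augmented Lagrangian, evolution strategies, Harris recurrence, linear convergence

## 1. INTRODUCTION

Linear convergence of an evolution strategy (ES) is often studied by dividing the error by the step-size. On suitable functions the result is a Markov chain, and its stability yields the convergence rate. This approach is applied to a self-adaptive ES on the sphere in [5] and formulated for scaling-invariant functions in [6]. It is carried out for the (1+1)-ES in [7] and for ESs with recombination in [15]. In these works, the logarithm of the error is written as a sum of one-step progresses, to which a Law of Large Numbers (LLN) for Harris chains [13, Theorem 17.0.1] is applied.

For constrained problems, an augmented Lagrangian (1+1)-ES is proposed in [1]. In [2], Atamna, Auger, and Hansen construct a normalized chain for a variant of this algorithm and derive the rate from its stability [2, Theorem 2]. Multiple constraints are treated in [3], and the role of invariance in [4]. The proof in [2] formalizes translation and scale-invariance with group homomorphisms, deduces the Markov property, and applies the LLN to three kinds of sums. One of these, the sum of the logarithmic step-size changes, depends on the random samples as well as on the states. It therefore needs an additional step, such as an LLN for an enlarged chain or the martingale argument used for the unconstrained case in [10, Lemma 4.6].

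In this work, we prove [2, Theorem 2] without these tools, under the same homogeneity, recurrence, and moment assumptions. The Markov property follows by substitution. We then put the step-size and both normalized errors into one running maximum. Invariance of the stationary distribution shows that this maximum is finite with positive probability, and recurrence raises the probability to one. We also show separately that the moment assumptions are unnecessary.

The ingredients have earlier sources. The normalized chain and the homogeneity condition are those of [2]. The recursion for a running maximum goes back to Loynes [12] and to Garsia's proof of the maximal ergodic theorem [11]. Reducing a limit theorem to the finiteness of an extremum is also the plan of the short proofs of the LLN in [8, 9]. Our second step is the classical argument of repeated trials. The contribution is to combine these ideas into a direct proof of the theorem, and to remove its moment assumptions.

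Sections 2, 3, and 4 describe the problem, the augmented Lagrangian, and the algorithm. Section 5 contains the results and their proofs, and Section 6 discusses them.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $[\mathbf x]_1$ for the first coordinate of $\mathbf x$, $x^+=\max(x,0)$, and $\ln^-x=\max(-\ln x,0)$. The vectors $\mathbf Z,\mathbf Z_1,\mathbf Z_2,\dots$ are independent and standard normal in $\mathbb R^n$, and are independent of the initial state. The symbols $\mathrm P_\phi$ and $\mathrm E_\phi$ refer to a chain started at $\phi$. The symbols $\mathrm P_\pi$ and $\mathrm E_\pi$ refer to a chain with initial law $\pi$.

## 2. OPTIMIZATION PROBLEM

For a Borel function $f:\mathbb R^n\to\mathbb R$, the problem is

$$\min_{\mathbf x} f(\mathbf x)\quad\text{subject to}\quad g(\mathbf x)=\mathbf b^T\mathbf x+c\le 0 .$$

As in [2], it has a unique solution $\mathbf x_{\rm opt}$, with Lagrange multiplier $\lambda_{\rm opt}$, and the constraint is active: $g(\mathbf x_{\rm opt})=0$.

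## 3. AUGMENTED LAGRANGIAN APPROACH

Given a Lagrange factor $\lambda\in\mathbb R$ and a penalty factor $\mu>0$, candidate solutions are compared through

$$h(\mathbf x,\lambda,\mu)=f(\mathbf x)+\lambda g(\mathbf x)+\frac\mu2 g^2(\mathbf x).$$

We center this function by setting

$$D_\mu(\mathbf y,\ell)=h(\mathbf x_{\rm opt}+\mathbf y,\lambda_{\rm opt}+\ell,\mu)-h(\mathbf x_{\rm opt},\lambda_{\rm opt},\mu).$$

The homogeneity assumption of [2] is the following.

**(A1)** For all $\alpha,\mu>0$, $\mathbf y\in\mathbb R^n$, and $\ell\in\mathbb R$, we have $D_\mu(\alpha\mathbf y,\alpha\ell)=\alpha^2D_\mu(\mathbf y,\ell)$.

Since $\mu$ enters only through $\frac\mu2(\mathbf b^T\mathbf y)^2$, the condition holds for all $\mu$ once it holds for one. It covers $f(\mathbf x)=\frac12\mathbf x^T\mathbf H\mathbf x$ with $\mathbf H$ symmetric positive-definite. In that case $\mathbf H\mathbf x_{\rm opt}+\lambda_{\rm opt}\mathbf b=\mathbf 0$, so that $D_\mu(\mathbf y,\ell)=\frac12\mathbf y^T\mathbf H\mathbf y+\ell\,\mathbf b^T\mathbf y+\frac\mu2(\mathbf b^T\mathbf y)^2$.

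## 4. ALGORITHM

The algorithm of [2] has parameters $\chi,k_1,k_2>0$. Its state consists of a solution $\mathbf X_t$, a step-size $\sigma_t>0$, and the factors $\lambda_t\in\mathbb R$ and $\mu_t>0$.

**Algorithm 1.** At iteration $t$:

1. Set $\tilde{\mathbf X}=\mathbf X_t+\sigma_t\mathbf Z_{t+1}$ and $\Delta h=h(\tilde{\mathbf X},\lambda_t,\mu_t)-h(\mathbf X_t,\lambda_t,\mu_t)$.
2. If $\Delta h\le0$ (success), set $\mathbf X_{t+1}=\tilde{\mathbf X}$, $\sigma_{t+1}=2^{1/n}\sigma_t$, $\lambda_{t+1}=\lambda_t+\mu_tg(\tilde{\mathbf X})$, and
$$\mu_{t+1}=\begin{cases}\chi^{1/4}\mu_t&\text{if }\ \mu_tg^2(\tilde{\mathbf X})<k_1|\Delta h|/n\ \text{ or }\ k_2|g(\tilde{\mathbf X})-g(\mathbf X_t)|<|g(\mathbf X_t)|,\\ \chi^{-1}\mu_t&\text{otherwise.}\end{cases}$$
3. If $\Delta h>0$ (failure), set $\sigma_{t+1}=2^{-1/(4n)}\sigma_t$ and keep the other variables.

## 5. ANALYSIS

We first identify the normalized chain. Section 5.2 then completes the proof of the theorem of [2]. Section 5.3 is an extension and is not needed for that proof.

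### 5.1 Homogeneous Markov Chain

Define

$$\mathbf Y_t=\frac{\mathbf X_t-\mathbf x_{\rm opt}}{\sigma_t},\qquad \Lambda_t=\frac{\lambda_t-\lambda_{\rm opt}}{\sigma_t},\qquad \Phi_t=(\mathbf Y_t,\Lambda_t,\mu_t).$$

For $\phi=(\mathbf y,\ell,\mu)$ and $\mathbf z\in\mathbb R^n$, let $\delta(\phi,\mathbf z)=D_\mu(\mathbf y+\mathbf z,\ell)-D_\mu(\mathbf y,\ell)$. Define $\eta=\eta(\phi,\mathbf z)$ and $F=F(\phi,\mathbf z)$ by

$$\begin{aligned}
\eta&=2^{1/n}, & F&=\Big(\frac{\mathbf y+\mathbf z}{\eta},\ \frac{\ell+\mu\,\mathbf b^T(\mathbf y+\mathbf z)}{\eta},\ \beta\mu\Big) &&\text{if }\delta\le0,\\
\eta&=2^{-1/(4n)}, & F&=\Big(\frac{\mathbf y}{\eta},\ \frac{\ell}{\eta},\ \mu\Big) &&\text{if }\delta>0.
\end{aligned}\tag{1}$$

Here $\beta=\chi^{1/4}$ if $\mu(\mathbf b^T(\mathbf y+\mathbf z))^2<k_1|\delta|/n$ or $k_2|\mathbf b^T\mathbf z|<|\mathbf b^T\mathbf y|$, and $\beta=\chi^{-1}$ otherwise.

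**PROPOSITION 1.** *Under (A1), $\Phi_{t+1}=F(\Phi_t,\mathbf Z_{t+1})$ and $\sigma_{t+1}=\sigma_t\,\eta(\Phi_t,\mathbf Z_{t+1})$. In particular, $(\Phi_t)_{t\in\mathbb N}$ is a homogeneous Markov chain.*

PROOF. From $g(\mathbf x_{\rm opt})=0$ and (A1), we get

$$g(\mathbf X_t)=\sigma_t\mathbf b^T\mathbf Y_t,\qquad g(\tilde{\mathbf X})=\sigma_t\mathbf b^T(\mathbf Y_t+\mathbf Z_{t+1}),\qquad \Delta h=\sigma_t^2\,\delta(\Phi_t,\mathbf Z_{t+1}).$$

Thus $\sigma_t$ cancels from the three tests of Algorithm 1, which become the tests defining $\eta$ and $\beta$. Dividing $\mathbf X_{t+1}-\mathbf x_{\rm opt}$ and $\lambda_{t+1}-\lambda_{\rm opt}$ by $\sigma_{t+1}$ gives (1). $\square$

### 5.2 Sufficient Conditions for Linear Convergence

Let $S\subseteq\mathbb R^n\times\mathbb R\times(0,\infty)$ be a state space for the chain, that is, a Borel set such that $F(\phi,\mathbf Z)\in S$ almost surely for each $\phi\in S$. We use the following assumptions.

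**(A2)** The chain has an invariant probability measure $\pi$ on $S$. From every $\phi\in S$, it almost surely reaches each Borel set $C\subseteq S$ with $\pi(C)>0$.

**(A3)** The function $v(\mathbf y,\ell,\mu)=\big|\ln\|\mathbf y\|\big|+\big|\ln|\ell|\big|$ is $\pi$-integrable.

Assumption (A2) is the standard meaning of positive Harris-recurrence (see [13, Theorems 9.1.4 and 10.4.9] for its relation to the definition used there). Assumption (A3) combines the two logarithmic moment conditions of [2]. The remaining condition of [2] concerns $\mathcal R(\phi)=\mathrm E\ln\eta(\phi,\mathbf Z)$, and holds automatically because $\ln\eta$ is bounded. The rate $\mathrm{CR}$ is defined by

$$-\mathrm{CR}=\int\mathcal R(\phi)\,\pi(d\phi)=\mathrm E_\pi\ln\eta(\Phi_0,\mathbf Z_1).$$

**THEOREM 1** (Theorem 2 of [2]). *Assume (A1), (A2), and (A3). For every initial state with $\Phi_0\in S$, $\mathbf X_0\ne\mathbf x_{\rm opt}$, and $\lambda_0\neq\lambda_{\rm opt}$, almost surely*

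$$\lim_{t\to\infty}\frac1t\ln\frac{\|\mathbf X_t-\mathbf x_{\rm opt}\|}{\|\mathbf X_0-\mathbf x_{\rm opt}\|}
=\lim_{t\to\infty}\frac1t\ln\frac{|\lambda_t-\lambda_{\rm opt}|}{|\lambda_0-\lambda_{\rm opt}|}
=\lim_{t\to\infty}\frac1t\ln\frac{\sigma_t}{\sigma_0}=-\mathrm{CR}.\tag{2}$$

PROOF. Let $S^\circ$ be the set of states in $S$ with $\mathbf y\ne\mathbf 0$ and $\ell\ne0$. By (1), the chain almost surely never leaves $S^\circ$, since a nondegenerate normal variable has no atoms. (If $\mathbf b=\mathbf 0$, then $\ell$ is only rescaled.) By (A3), $\pi(S^\circ)=1$. We therefore work on $S^\circ$, where $v$ is finite.

Fix $\varepsilon>0$ and a sign $s\in\{-1,1\}$, and set

$$A_t=s\Big(\ln\frac{\sigma_t}{\sigma_0}+t\,\mathrm{CR}\Big)-\varepsilon t,\qquad M_T=\max_{0\le t\le T}\big(A_t+v(\Phi_t)\big),\qquad M=\sup_TM_T .$$

It suffices to prove that $M<\infty$ almost surely from every starting point. Indeed, using both signs, we then have

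$$\Big|\ln\frac{\sigma_t}{\sigma_0}+t\,\mathrm{CR}\Big|+\big|\ln\|\mathbf Y_t\|\big|+\big|\ln|\Lambda_t|\big|\le\varepsilon t+O(1)$$

almost surely, for all rational $\varepsilon>0$. This gives (2), because $\|\mathbf X_t-\mathbf x_{\rm opt}\|=\sigma_t\|\mathbf Y_t\|$ and $|\lambda_t-\lambda_{\rm opt}|=\sigma_t|\Lambda_t|$.

By Proposition 1, the increment $A_{t+1}-A_t$ is a fixed bounded function of $(\Phi_t,\mathbf Z_{t+1})$, and $\mathrm E_\pi A_1=-\varepsilon$. Restarting the process at time $k$ replaces the sequence $A_t+v(\Phi_t)$ by $A_{k+t}-A_k+v(\Phi_{k+t})$. Hence a restart does not affect whether $M=\infty$.

*Step 1: $M$ is finite with positive probability.* Start from $\pi$, and let $M_T'$ be the value of $M_T$ for the process restarted at time 1. Then $M_T$ and $M'_T$ are integrable by (A3), have the same law by invariance of $\pi$, and satisfy $M_{T+1}=\max\big(v(\Phi_0),\,A_1+M'_T\big)$. Put

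$$Q_T=M_{T+1}-M_T'=\max\big(v(\Phi_0)-M'_T,\ A_1\big).$$

Since $M_{T+1}\ge M_T$,

$$\mathrm E_\pi Q_T\ \ge\ \mathrm E_\pi(M_T-M'_T)=0.\tag{3}$$

Suppose that $M=\infty$ almost surely. Then $M_T'\uparrow\infty$, so $Q_T$ decreases from the integrable variable $Q_0$ to $A_1$. Dominated convergence in (3) gives $-\varepsilon\ge0$, a contradiction. Thus $\mathrm P_\pi(M<\infty)>0$, and for some integer $K\ge1$ the set

$$C=\{\phi\in S^\circ:\ \mathrm P_\phi(M\le K)\ge1/K\}$$

has positive $\pi$-measure.

*Step 2: $M$ is finite almost surely.* Let $u(\phi)=\mathrm P_\phi(M=\infty)$ and $\bar u=\sup_{S^\circ}u$. If a stopping time $\tau$ is almost surely finite on $\{M=\infty\}$, the strong Markov property gives

$$u(\phi)=\mathrm E_\phi\big[\mathbf 1_{\{\tau<\infty\}}\,u(\Phi_\tau)\big].\tag{4}$$

For $\phi\in C$, let $\tau$ be the first $t$ with $A_t+v(\Phi_t)>K$. Then $\mathrm P_\phi(\tau<\infty)\le1-1/K$, so (4) gives $u\le(1-1/K)\bar u$ on $C$. For arbitrary $\phi\in S^\circ$, let $\tau$ be the hitting time of $C$, which is almost surely finite by (A2). Then (4) extends the same bound to all of $S^\circ$. Hence $\bar u\le(1-1/K)\bar u$, and $\bar u=0$. $\square$

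**Remark 1.** The conditions $\mathbf X_0\ne\mathbf x_{\rm opt}$ and $\lambda_0\ne\lambda_{\rm opt}$ are implicit in [2], since the ratios in (2) are otherwise undefined. From the other states of $S$, the chain reaches $S^\circ$ almost surely by (A2), so (2) still holds once the denominators are removed.

**Remark 2.** The state space is not specified in [2]. Theorem 1 covers every choice of $S$, including the whole space, and this freedom matters. Each set $\{\mu\in m\chi^{\mathbb Z/4}\}$, $m>0$, is never left by the chain. If (A2) held on the whole space, each of these sets would have $\pi$-measure one, although two of them can be disjoint. The recurrence assumption should therefore be read with $\mu$ restricted to the values generated by $\mu_0$.

### 5.3 Removing the Moment Conditions

Integrability of $v$ itself is more than Step 1 needs. An integrable upper bound on its increments is enough, by the following known fact about coboundaries (see [14] for related results on stationary sequences).

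**LEMMA 1.** *If the real random variables $U$ and $U'$ have the same law, then $\mathrm E(U-U')^+=\mathrm E(U'-U)^+$ in $[0,\infty]$.*

PROOF. For every $x$,

$$\mathrm P(U'\le x<U)-\mathrm P(U\le x<U')=\mathrm P(U'\le x)-\mathrm P(U\le x)=0.$$

The integrals over $x\in\mathbb R$ of the two probabilities on the left are the two expectations. $\square$

**THEOREM 2.** *Assume (A1) and (A2) only. Then (2) holds almost surely for every initial state with $\Phi_0\in S$, $\mathbf X_0\ne\mathbf x_{\rm opt}$, and $\lambda_0\ne\lambda_{\rm opt}$.*

PROOF. The set $S^\circ$ contains $\Phi_0$ and is never left, so (A2) forces $\pi(S^\circ)=1$. For $\phi\in S^\circ$, put $w=\ell/\mu$ and

$$G(\phi)=\max\big(\|\mathbf y\|,\ \|\mathbf y\|^{-1},\ |w|,\ |w|^{-1},\ \mu,\ \mu^{-1}\big)\ge1 .$$

Then $v\le3\ln G$. We bound the growth of $G$ in one step, writing $\mathbf y',w',\mu',G'$ for the values at $F(\phi,\mathbf z)$.

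After a failure, $G'\le2G$. After a success, (1) gives $w'=\xi/(\eta\beta)$, where $\xi=w+\mathbf b^T(\mathbf y+\mathbf z)$. With $m=\max(\chi,\chi^{-1})$, we obtain

$$\|\mathbf y'\|\le(1+\|\mathbf z\|)G,\qquad |w'|\le m(1+\|\mathbf b\|)(1+\|\mathbf z\|)G,\qquad (\mu')^{\pm1}\le mG,$$

$$\|\mathbf y'\|^{-1}\le\frac2{|[\mathbf y+\mathbf z]_1|},\qquad |w'|^{-1}\le\frac{2m}{|\xi|}.$$

In both cases, with $\kappa=2m(1+\|\mathbf b\|)$,

$$(\ln G'-\ln G)^+\le\ln\kappa+\|\mathbf z\|+\ln^-\big|[\mathbf y+\mathbf z]_1\big|+\ln^-|\xi| .\tag{5}$$

If $\mathbf b=\mathbf 0$, the last term can be omitted, because then $|\xi|^{-1}=|w|^{-1}\le G$.

A real random variable $V$ with density at most $L$ satisfies $\mathrm E\ln^-|V|\le L\int_{-1}^1(-\ln|x|)\,dx=2L$. For $\mathbf z=\mathbf Z$, the variables $[\mathbf y+\mathbf Z]_1$ and $\xi$ are normal with variances $1$ and $\|\mathbf b\|^2$. The expectation of (5) is therefore bounded uniformly in $\phi$.

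We now repeat the proof of Theorem 1 with $3\ln G$ in place of $v$. Only the integrability of $Q_0$ and inequality (3) need a new justification. By (5) and Lemma 1, $\ln G(\Phi_0)-\ln G(\Phi_1)$ is integrable under $\mathrm P_\pi$, and hence so is

$$Q_0=\max\big(3\ln G(\Phi_0)-3\ln G(\Phi_1),\ A_1\big).$$

Moreover, $M_T-M_T'\le Q_T\le Q_0$, so $M_T-M'_T$ has an integrable positive part. By Lemma 1 it is integrable with mean zero, which gives (3). The rest of the proof is unchanged. $\square$

## 6. DISCUSSION

We proved the main theorem of [2] from one substitution and one running maximum. Each assumption has a single role. Homogeneity cancels the step-size from the tests of the algorithm, invariance of $\pi$ gives (3), and recurrence brings the chain to the set $C$. The invariance formalism, the LLN for Harris chains, and the separate treatment of the step-size sum are no longer needed. By Theorem 2, the logarithmic moments of $\pi$ need not be checked either.

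Two questions remain open here, as they do in [2]: whether (A2) holds for a given problem and parameter setting, and whether $\mathrm{CR}>0$. By (1),

$$\mathrm{CR}=\frac{\ln2}{4n}\,(1-5p),\qquad p=\mathrm P_\pi\big(\delta(\Phi_0,\mathbf Z_1)\le0\big).$$

Under (A1) and (A2), the algorithm thus converges linearly exactly when its stationary success probability $p$ is below $1/5$.
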